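\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{hyp}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathbb G}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tP}{\widetilde{\mathbb P}}
\newcommand{\tE}{\widetilde{\mathbb E}}
\newcommand{\cp}{\mathcal P}
\newcommand{\cq}{\mathcal Q}
\newcommand{\cf}{\mathcal F}
\newcommand{\B}{\mathbf B}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title[The ancestors of a rare error]{The ancestors of a rare error of the kernel density estimator in bifurcating Markov chain models}
\author{Claude}
\date{Autonomous unpublished manuscript}

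\begin{abstract}
Bitseki Penda (2021) proved a moderate deviation principle for the kernel estimator of the invariant density of a bifurcating Markov chain, under a condition which restricts the bandwidth as soon as the ergodic rate exceeds $1/2$. We ask what the earlier generations look like, given that the estimator computed on generation $n$ makes a rare error. We show that this bandwidth condition is the exact condition for such errors to carry no information on the initial individual. When it fails, the conditional law has a phase transition at an explicit size of the error. For monotone autoregressive models, beyond the transition, the conditioned population starts as a different bifurcating Markov chain, and returns to the original dynamics at an explicit generation. The new chain depends on the error only through its sign, and its ergodic rate is at most $1/2$. The transition cannot be seen on the logarithmic scale. We obtain it from exact tail asymptotics.
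\end{abstract}

\maketitle

\section{Introduction}

Bifurcating Markov chains (BMCs) describe the transmission of a trait in a population where every individual has two children. They go back to the autoregressive model of Cowan and Staudte \cite{CS} for cell lineages. Guyon \cite{Gu} built the general theory in order to detect cellular aging, and Bitseki Penda and Olivier \cite{BO} studied nonlinear bifurcating autoregressive (NBAR) models. A large generation is described by the invariant density $\mu$ of the trait along a random lineage. See \cite{BDG,BG} for deviations from this limit, and \cite{BHO} for the estimation of $\mu$.

Let $\alpha$ be the ergodic rate of the lineage, and estimate $\mu$ on $\R^d$ from generation $n$ by a kernel of bandwidth $h_n=2^{-n\gamma}$. Bitseki Penda and Delmas \cite{BD} proved a central limit theorem when
\begin{equation}\label{eq:clt}
2^{1-d\gamma}\alpha^2<1 .
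\end{equation}
Bitseki Penda \cite{BP} proved a moderate deviation principle, and derived confidence intervals from it, when
\begin{equation}\label{eq:mdp}
2^{1-d\gamma}\alpha<1 .
\end{equation}
The gap between the two conditions is pointed out in \cite{BP} as a surprise. One role of \eqref{eq:mdp} in that paper is to bound the contribution of the root to a Laplace transform. This suggests the following question. \emph{Given that the estimator makes a rare error at generation $n$, what do the earlier generations look like? Could the error have been foreseen from the first few of them?}

For an error of $b_n$ standard deviations, the answer changes when $b_n$ is of order
\[
b_n^*=(2^{1-d\gamma}\alpha^2)^{-n/2}.
\]
If $b_n\ll b_n^*$, the first generations are unaffected. If $b_n$ is of order $b_n^*$, they follow an explicit inhomogeneous BMC. If $b_n\gg b_n^*$ and the model is a monotone NBAR, they follow one of two homogeneous BMCs, whose invariant laws differ from $\mu$ even if the error itself tends to $0$. Condition \eqref{eq:clt} says that $b_n^*\gg1$, and \eqref{eq:mdp} says that $b_n^*\gg(2^nh_n^d)^{1/2}$. Thus the two conditions compare a single critical scale with the two ends of the range of moderate deviations.

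To our knowledge, neither conditional limit theorems nor exact tail asymptotics were known for this estimator in BMC models. For independent data, exact asymptotics are due to Bahadur and Ranga Rao \cite{BR} for means and to Joutard \cite{Jo} for kernel estimators. We use their change of measure. The replacement of a conditioning by an exponential tilt is the Gibbs conditioning principle \cite{Cs,CCC}. Chen, Lee, Ramanan and Yasodharan \cite{CLRY} recently obtained Gibbs measures on trees as conditional limits on random regular graphs, under a macroscopic constraint. The recursion we study is the one for boundary laws \cite{Za}. For the Ising model on the binary tree, $1/2$ is the classical threshold for the influence of a plus boundary \cite{Ly}. The closest precedent for our critical scale is the work of Ayuso Ventura and Berger \cite{AB}, who determine when a sparse external field magnetizes the root. The monotone orbit of Section \ref{sec:mono} is in the spirit of Dancer and Hess \cite{DH}.

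\section{The model and the estimator}

\subsection{The tree and the kernels}
Let $\G_k=\{0,1\}^k$ and $\T=\bigcup_{k\ge0}\G_k$. Let $\cp$ be a probability kernel from $\R^d$ to $\R^d\times\R^d$, and let $\cq$ be the mean of its two marginals. For a process $(X_u,u\in\T)$ we set
\[
\cf_k=\sigma(X_u,\ u\in\G_0\cup\dots\cup\G_k),\qquad M_k(F)=\sum_{u\in\G_k}F(X_u).
\]
The process is a BMC with kernel $\cp$ if, given $\cf_k$, the pairs $(X_{u0},X_{u1})$, $u\in\G_k$, are independent with laws $\cp(X_u,\cdot)$. We write $\PP_\nu$ when the root has law $\nu$, and $\PP_y$ when it equals $y$. The total variation norm on $\cf_k$ is $\|\cdot\|_k$.

For a bounded measurable $F$, set $[F]=\sup F-\inf F$. With this norm, the bounded measurable functions modulo constants form a Banach space $\B$.

\begin{hyp}\label{h:erg}
There are a probability measure $\mu$, $C_0\ge1$ and $\alpha\in(1/2,1)$ such that $\|\cq^nF-\langle\mu,F\rangle\|_\infty\le C_0\alpha^n\|F\|_\infty$ for all $n$ and all bounded $F$.
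\end{hyp}

It follows that $[\cq^nF]\le C_0\alpha^n[F]$. We set $\lambda=2\alpha>1$. A chain of rate at most $1/2$ satisfies the assumption for every $\alpha>1/2$, in particular for one which obeys \eqref{eq:mdp}. Such chains are therefore covered by Theorem \ref{t:sub}(i) below.

We fix a point $x\in\R^d$.

\begin{hyp}\label{h:den}
The kernels $\cp$ and $\cq$ have bounded densities, denoted by the same letters. With $q=\cq(\cdot,x)$, we have $\|\cq(\cdot,z)-q\|_\infty\to0$ as $z\to x$, and $\mu(x):=\langle\mu,q\rangle>0$.
\end{hyp}

\subsection{The kernel estimator and its rare errors}

\begin{hyp}\label{h:K}
The function $K:\R^d\to\R$ is bounded, continuous and integrable, with $\int K=1$. The bandwidth is $h_n=2^{-n\gamma}$ with $0<\gamma<1/d$.
\end{hyp}

Assumptions \ref{h:erg}--\ref{h:K} are in force throughout. Set
\[
a_n=h_n^d,\qquad v_n=2^na_n,\qquad K_n(z)=K\big((x-z)/h_n\big),\qquad S_n=M_n(K_n).
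\]
The estimator of $\mu(x)$ is $\widehat\mu_n=S_n/v_n$. Its mean under $\PP_\mu$ is $\bar\mu_n=\langle\mu,K_n\rangle/a_n$.

\begin{defi}
A sequence of errors $(\delta_n)$ is admissible if it stays in a compact subset of $(-\mu(x),\infty)$, if $v_n\delta_n^2\to\infty$, and if either \eqref{eq:clt} holds or $\inf_n|\delta_n|>0$. We then set
\[
A_n=\big\{(\widehat\mu_n-\bar\mu_n)/\delta_n\ge1\big\},\qquad s_n=v_n(\bar\mu_n+\delta_n).
\]
\end{defi}

This covers errors of both signs, all moderate deviations under \eqref{eq:clt}, and fixed errors for every bandwidth. If the bias $\bar\mu_n-\mu(x)$ is $o(|\delta_n|)$, as in \cite{BP}, centering at $\mu(x)$ only replaces $(\delta_n)$ by an equivalent sequence.

Let $\psi(\theta)=\int(e^{\theta K(z)}-1)\,dz$. On $\R$, the derivative $\psi'$ is increasing, $\psi'(0)=1$, and its range contains $(0,\infty)$. Define $\vartheta_n$ and $\sigma_n>0$ by
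\[
\mu(x)\psi'(\vartheta_n)=\mu(x)+\delta_n,\qquad \sigma_n^2=v_n\,\mu(x)\,\psi''(\vartheta_n).
\]
The ratios $\vartheta_n/\delta_n$ and $\psi(\vartheta_n)/\delta_n$ stay in a compact subset of $(0,\infty)$.

\subsection{Tilted kernels}
For a bounded function $g$, set
\[
\Phi g=\log\cp(e^g\otimes e^g),\qquad \cp_g(y,dz_0,dz_1)=e^{g(z_0)+g(z_1)-\Phi g(y)}\,\cp(y,dz_0,dz_1),
\]
and let $\cq_g$ be the mean of the marginals of $\cp_g$. Since $\Phi(g+c)=\Phi g+2c$, the map $\Phi$ acts on $\B$, and $\cp_g$ depends only on the class of $g$. The branching property gives
\begin{equation}\label{eq:branch}
\E\big[e^{M_{k+1}(g)}\,\big|\,\cf_k\big]=e^{M_k(\Phi g)}.
\end{equation}

To describe the transition, we need the rate $\alpha$ to be attained at $x$.

\begin{hyp}\label{h:spec}
There are a number $c(x)\ne0$ and a bounded function $\varphi\neq0$ such that $\alpha^{-n}(\cq^{n-1}q-\mu(x))\to c(x)\varphi$ uniformly.
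\end{hyp}

Then $\cq\varphi=\alpha\varphi$ and $\langle\mu,\varphi\rangle=0$. The parameter of the transition is
\[
t_n=c(x)\,\lambda^na_n\,\psi(\vartheta_n).
\]
If $\delta_n=b_n/\sqrt{v_n}$, then $|t_n|$ is of order $|b_n|/b_n^*$.

\begin{defi}
A monotone NBAR is a process $X_{ui}=f_i(X_u)+\varepsilon_{ui}$, $i\in\{0,1\}$, on $\R$, where $f_0,f_1$ are bounded, nondecreasing and not both constant. The noises are i.i.d., independent of the root, with density $p=e^{-V}$, where $V$ is of class $C^2$ and $V''$ is nonnegative and bounded.
\end{defi}

Gaussian and logistic noises are allowed. By Lemma \ref{l:KR}, a monotone NBAR has an exact ergodic rate $\alpha$ and a nondecreasing eigenfunction $\varphi$, and the convergence in Assumption \ref{h:spec} holds at every $x$ for some $c(x)\in\R$. For Gaussian noise the zeros of $c$ are isolated.

We state the results in Section \ref{sec:main}. Section \ref{sec:proofs} deduces the conditional limit theorems from a general result on exact asymptotics, which is proved in Section \ref{sec:gen}. Auxiliary facts are collected in Section \ref{sec:app}.

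\section{Main results}\label{sec:main}

\subsection{The ancestors of a rare error}

We begin with the meaning of condition \eqref{eq:mdp}.

\begin{thm}\label{t:sub}
\textup{(i)} Let $(\delta_n)$ be admissible with $\lambda^na_n\delta_n\to0$, which is automatic under \eqref{eq:mdp}. Then $\|\PP_\nu(\cdot\,|A_n)-\PP_\nu\|_k\to0$ for all $\nu$ and $k$, and
\begin{equation}\label{eq:forget}
\sup_{y,y'}\Big|\frac{\PP_y(A_n)}{\PP_{y'}(A_n)}-1\Big|\longrightarrow0 .
\end{equation}

\textup{(ii)} Assume \eqref{eq:clt} and $\limsup_n\alpha^{-n}[\cq^nq]>0$. Then \eqref{eq:forget} holds for every admissible sequence if and only if \eqref{eq:mdp} holds.
\end{thm}

The next result describes the critical window.

\begin{thm}\label{t:crit}
Let Assumption \ref{h:spec} hold. For $t\in\R$, the limit
\[
\Gamma_t=\lim_{j\to\infty}\Phi^j(t\lambda^{-j}\varphi)
\]
exists in $\B$. It satisfies $\Phi\Gamma_t=\Gamma_{\lambda t}$, and $[\Gamma_t-t\varphi]=O(t^2)$ as $t\to0$. Let $\PP^{(t)}_\nu$ be the law under which the root has law proportional to $e^{\Gamma_t}\nu$ and generation $k$ reproduces with the kernel $\cp_g$, $g=\Gamma_{t\lambda^{-k-1}}$.

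If $(\delta_n)$ is admissible and $t_n\to t$, then for all $\nu$ and $k$, and uniformly in $y,y'$,
\begin{equation}\label{eq:lim}
\big\|\PP_\nu(\cdot\,|A_n)-\PP_\nu^{(t)}\big\|_k\to0,\qquad \frac{\PP_y(A_n)}{\PP_{y'}(A_n)}\to e^{\Gamma_t(y)-\Gamma_t(y')}.
\end{equation}
\end{thm}

Our main result goes beyond this window.

\begin{thm}\label{t:super}
Consider a monotone NBAR with $\alpha>1/2$, a point $x$ with $c(x)\neq0$, and an admissible sequence $(\delta_n)$.

\textup{(i)} As $t\to\pm\infty$, $\Gamma_t$ converges in $\B$ to a nonzero fixed point $\Gamma_{\pm\infty}$ of $\Phi$. The kernel $\cp_\pm=\cp_{\Gamma_{\pm\infty}}$ has ergodic rate at most $1/2$: it satisfies Assumption \ref{h:erg} with every rate larger than $1/2$. Its invariant law $\mu_\pm$ satisfies
\[
\langle\mu_-,\varphi\rangle<\langle\mu,\varphi\rangle<\langle\mu_+,\varphi\rangle .
\]

\textup{(ii)} If $t_n\to\pm\infty$, then \eqref{eq:lim} holds with $t=\pm\infty$. Thus the conditioned process converges to a homogeneous BMC with kernel $\cp_\pm$.

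\textup{(iii)} Suppose that $t_n\to\pm\infty$, and set $\ell_n=\log|t_n|/\log\lambda$. Let $k_n\to\infty$ with $k_n<n$, and let $F$ be bounded. In probability under $\PP_\nu(\cdot\,|A_n)$,
\[
2^{-k_n}M_{k_n}(F)\longrightarrow
\begin{cases}\langle\mu_\pm,F\rangle&\text{if }k_n-\ell_n\to-\infty,\\ \langle\mu,F\rangle&\text{if }k_n-\ell_n\to+\infty.\end{cases}
\]

\textup{(iv)} For bounded $g$, the limit $\Lambda(g)=\lim_j2^{-j}\Phi^jg$ exists and is constant. Set $I_n=\sup_{\theta\in\R}\{\theta s_n-2^n\Lambda(\theta K_n)\}$ and $w_t=e^{\Gamma_t-\Lambda(\Gamma_t)}$. If $t_n\to t\in[-\infty,\infty]$, then for every $\nu$,
\[
\PP_\nu(A_n)\sim\langle\nu,w_t\rangle\,\frac{e^{-I_n}}{\sqrt{2\pi}\,|\vartheta_n|\,\sigma_n}.
\]
Here $w_0=1$, while $w_{\pm\infty}$ are nonconstant solutions of $w=\cp(w\otimes w)$.
\end{thm}

The kernels $\cp_\pm$ do not depend on $x$, $K$, $\gamma$ or $(\delta_n)$. For a fixed error and $2^{1-\gamma}\alpha>1$, we have $\ell_n/n\to1-\gamma/\log_2(2\alpha)>0$. A positive fraction of the generations then has the wrong empirical law. The theorem also shows that the error can be foreseen, in the following sense.

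\begin{cor}\label{c:screen}
Consider a monotone NBAR with $\alpha>1/2$. For all $\nu$ and $\varepsilon>0$, there are an integer $k$ and an event $B\in\cf_k$ with $\PP_\nu(B)\le\varepsilon$ such that
\[
\liminf_{n\to\infty}\PP_\nu(B\,|A_n)\ge1-\varepsilon
\]
for every choice of $x$, $K$, $\gamma$ and admissible $(\delta_n)$ for which $|t_n|\to\infty$.
\end{cor}

\begin{rem}[An explicit case]
Take $f_0=f_1=\beta\sgn$, with $\beta>0$ and $\sgn(0)=1$, and standard Gaussian noise. Then $\varphi=\sgn$, $\alpha=\int_{-\beta}^\beta p$, and $c(x)=(p(x-\beta)-p(x+\beta))/(2\alpha)$ vanishes only at $0$. For $\alpha>1/2$, solving $w=(\cq w)^2$ gives
\[
w_{\pm\infty}=\big(1\pm\sqrt{2\alpha-1}\,\sgn\big)^2/(4\alpha^2).
\]
Under $\cp_\pm$, the signs have the transitions of the plus and minus Ising states. The ergodic rate of $\cp_\pm$ is $(1-\alpha)/(2\alpha)$, so the bound $1/2$ in Theorem \ref{t:super}(i) is sharp. For $\alpha=0.68$, condition \eqref{eq:clt} holds for all bandwidths. Yet an error with $t_n\to+\infty$ is asymptotically $16$ times more likely from a positive root than from a negative one.
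\end{rem}

\subsection{Exact asymptotics for general BMCs}

Let $(\nu_n)$ be any sequence of initial laws. Set
\[
L_n(\theta)=\log\E_{\nu_n}[e^{\theta S_n}],\qquad d\tP^{\,\theta}_n=e^{\theta S_n-L_n(\theta)}\,d\PP_{\nu_n}.
\]
Let $v_nD_n(\theta)$ be the variance of $\tE_n^\theta[S_n|\cf_{n-1}]$ under $\tP_n^{\,\theta}$. The next result needs neither Assumption \ref{h:spec} nor monotonicity, and it describes all the generations before the last one jointly.

\begin{thm}\label{t:gen}
Let $(\delta_n)$ be admissible. For large $n$, the function $\theta\mapsto L_n(\theta)-\theta s_n$ has a unique minimizer $\theta_n$, and $\theta_n\sim\vartheta_n$.

\textup{(i)} If $D_n(\theta_n)\to0$, then
\begin{equation}\label{eq:gen}
\PP_{\nu_n}(A_n)\sim\frac{e^{L_n(\theta_n)-\theta_ns_n}}{\sqrt{2\pi}\,|\vartheta_n|\,\sigma_n}\qquad\text{and}\qquad\big\|\PP_{\nu_n}(\cdot\,|A_n)-\tP_n^{\,\theta_n}\big\|_{n-1}\to0 .
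\end{equation}

\textup{(ii)} This hypothesis holds for most errors. There are sets $N_n\subset[1/2,1]$, of Lebesgue measure tending to $0$, such that it holds for the sequence $(r_n\delta_n)$ whenever $r_n\in[1/2,1]\setminus N_n$.
\end{thm}

\begin{rem}
We shall see that \eqref{eq:gen} holds, without exceptional set, in each of the three regimes above. By Lemma \ref{l:laplace}, in all three,
\[
\log\PP_\nu(A_n)\sim-v_n\big(\vartheta_n\delta_n-\mu(x)(\psi(\vartheta_n)-\vartheta_n)\big),
\]
as for independent data. Logarithmic asymptotics therefore do not detect the transition.
\end{rem}

\begin{rem}
We do not treat vanishing errors when \eqref{eq:clt} fails, nor the estimator built on the whole tree. For a general BMC with $|t_n|\to\infty$, we prove only Theorem \ref{t:gen}, and we do not claim that the conditional law converges.
\end{rem}

\section{Proof of Theorems \ref{t:sub}, \ref{t:crit} and \ref{t:super} and Corollary \ref{c:screen}}\label{sec:proofs}

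The letters $c$ and $C$ denote positive constants which do not depend on $n$.

\subsection{Preliminary estimates}\label{sec:prel}
This subsection does not use Theorem \ref{t:gen}. Set $g_j=g_j^\theta=\Phi^j(\theta K_n)$, leaving out the dependence on $n$, and denote derivatives in $\theta$ by dots. By \eqref{eq:branch}, the density of $\tP^{\,\theta}_n$ on $\cf_k$ is proportional to $e^{M_k(g_{n-k})}$. Hence, under $\tP_n^{\,\theta}$, generation $k<n$ reproduces with the kernel $\cp_{g_{n-k-1}}$, and
\[
\tE_n^\theta[S_n|\cf_k]=M_k(\dot g_{n-k}),\qquad \dot g_{j+1}=2\cq_{g_j}\dot g_j .
\]
The increment of this martingale from $k$ to $k+1$ is a sum of $2^k$ conditionally independent terms, each of variance at most $[\dot g_{n-k-1}]^2$. Its initial value has variance at most $[\dot g_n]^2$. So, for every initial law,
\begin{equation}\label{eq:D}
D_n(\theta)\le\bar D_n(\theta):=v_n^{-1}\sum_{j=1}^n2^{n-j}[\dot g_j]^2 .
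\end{equation}

\begin{lem}\label{l:first}
Uniformly for $y\in\R^d$ and $\theta$ in a compact subset of $\mathbb C$,
\[
\partial_\theta^ig_1^\theta(y)=2a_n\big(\psi^{(i)}(\theta)q(y)+o(1)\big),\qquad i=0,1,2 .
\]
For $i=0$, the term $o(1)$ can be replaced by $|\theta|\,o(1)$.
\end{lem}

\begin{proof}
With $F=e^{\theta K_n}-1$, we have $e^{g_1}=1+2\cq F+\cp(F\otimes F)$. As $|F|\le C|K_n|$, the last term is $O(a_n^2)$. By Assumption \ref{h:den} and dominated convergence,
\[
\cq F(y)=a_n\int(e^{\theta K(z)}-1)\,\cq(y,x-h_nz)\,dz=a_n\big(\psi(\theta)q(y)+o(1)\big).
\]
Taking the principal logarithm gives the case $i=0$, and Cauchy's formula gives the others. The last claim follows by integrating the case $i=1$ from $0$.
\end{proof}

Let $(\delta_n)$ be admissible. Let $m_n$ be the largest integer $m\le n$ with $\lambda^ma_n|\delta_n|\le1$. Then $m_n\to\infty$, and
\begin{equation}\label{eq:eta}
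\eta_n:=a_n\sum_{j=1}^{m_n}(2\alpha^2)^j\longrightarrow0 .
\end{equation}
Indeed, under \eqref{eq:clt} we use $\eta_n\le na_n\max(1,(2\alpha^2)^n)$. If $\inf|\delta_n|>0$, then $a_n\le C\lambda^{-m_n}$ and $\eta_n\le Cm_n\max(\lambda^{-m_n},\alpha^{m_n})$.

Fix $R>0$. Applying Lemmas \ref{l:first} and \ref{l:lin} to $g_j=\Phi^{j-1}g_1$, we get
\begin{equation}\label{eq:early}
[g_j]\le C\lambda^ja_n|\delta_n|,\quad[\dot g_j]\le C\lambda^ja_n\qquad\text{for }|\theta|\le R|\delta_n|,\ 1\le j\le m_n+R .
\end{equation}
In particular, the terms $j\le m_n+R$ contribute at most $C\eta_n$ to $\bar D_n(\theta)$. For any sequence $\theta_n\sim\vartheta_n$, the same lemmas give
\begin{equation}\label{eq:linear}
\big[g_j^{\theta_n}-2^ja_n\psi(\vartheta_n)\cq^{j-1}q\big]\le C(\lambda^ja_n\delta_n)^2+o(1)\qquad\text{if }j\ge1,\ \lambda^ja_n|\delta_n|\le R .
\end{equation}
Here $C$ depends on $(\delta_n)$ only through the compact set containing it.

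\subsection{Proof of Theorem \ref{t:sub}}
We use Theorem \ref{t:gen} through the following lemma.

\begin{lem}\label{l:crit}
Suppose that $\bar D_n(\theta_n)\to0$ for every sequence $\theta_n\sim\vartheta_n$. This is the case if $\lambda^na_n\delta_n$ is bounded. Then \eqref{eq:gen} holds for all $(\nu_n)$. Moreover, for all points $y_n,y_n'$ there is a sequence $\theta_n\sim\vartheta_n$ such that
\begin{equation}\label{eq:ratio}
\log\frac{\PP_{y_n}(A_n)}{\PP_{y_n'}(A_n)}\ge g_n^{\theta_n}(y_n)-g_n^{\theta_n}(y_n')+o(1).
\end{equation}
If in addition $g_{n-k}^{\theta_n}\to\Gamma_{t\lambda^{-k}}$ in $\B$, for all $k$ and all $\theta_n\sim\vartheta_n$, then \eqref{eq:lim} holds. For $t=0$ this is understood with $\Gamma_0=0$ and $\PP_\nu^{(0)}=\PP_\nu$.
\end{lem}

\begin{proof}
If $\lambda^na_n\delta_n$ is bounded, so is $n-m_n$, and $\bar D_n(\theta_n)\le C\eta_n$. Statement \eqref{eq:gen} follows from \eqref{eq:D} and Theorem \ref{t:gen}. For Dirac initial laws, it shows that the left side of \eqref{eq:ratio} equals
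\[
\min_\theta\{g_n^\theta(y_n)-\theta s_n\}-\min_\theta\{g_n^\theta(y'_n)-\theta s_n\}+o(1).
\]
Evaluating both functions at the minimizer of the first gives \eqref{eq:ratio}. Exchanging $y_n$ and $y_n'$ gives the matching upper bound, and hence the second part of \eqref{eq:lim}. Finally, the density of $\PP_\nu^{(t)}$ on $\cf_k$ is proportional to $\exp M_k(\Gamma_{t\lambda^{-k}})$. It is thus the uniform limit of the density of $\tP_n^{\,\theta_n}$, which gives the first part.
\end{proof}

If $\lambda^na_n\delta_n\to0$, then $[g_{n-k}]\to0$ by \eqref{eq:early}, and Lemma \ref{l:crit} gives part (i).

For part (ii), suppose that \eqref{eq:mdp} fails, so that $\lambda^na_n\ge1$. For $\varepsilon\in(0,1]$, let $\delta_n=\varepsilon/(\lambda^na_n)$. This sequence is admissible, since $v_n\delta_n^2=\varepsilon^2(b_n^*)^2\to\infty$. Choose $y_n,y'_n$ with $\cq^{n-1}q(y_n)-\cq^{n-1}q(y_n')\ge[\cq^{n-1}q]/2$. By \eqref{eq:ratio} and \eqref{eq:linear} with $j=n$,
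\[
\limsup_{n}\log\frac{\PP_{y_n}(A_n)}{\PP_{y_n'}(A_n)}\ge c\,\varepsilon-C\varepsilon^2,
\]
with $c,C$ independent of $\varepsilon$. For small $\varepsilon$ the right side is positive, so \eqref{eq:forget} fails. \qed

\subsection{Proof of Theorem \ref{t:crit}}
We follow the classical construction of an unstable curve. By \eqref{eq:quad} and $2\cq\varphi=\lambda\varphi$, we have $[\Phi(t\lambda^{-j-1}\varphi)-t\lambda^{-j}\varphi]\le Ct^2\lambda^{-2j}$. For bounded $t$, Lemma \ref{l:lin} then gives
\[
\big[\Phi^{j+1}(t\lambda^{-j-1}\varphi)-\Phi^j(t\lambda^{-j}\varphi)\big]\le Ct^2\lambda^{-j}.
\]
So $\Gamma_t$ exists and $[\Gamma_t-t\varphi]\le Ct^2$. The relation $\Phi\Gamma_t=\Gamma_{\lambda t}$ follows from the continuity of $\Phi$.

We claim that, for any admissible sequence and any $\theta_n\sim\vartheta_n$,
\begin{equation}\label{eq:curve}
j_n\to\infty\ \text{ and }\ t_n\lambda^{j_n-n}\to\tau\in\R\quad\Longrightarrow\quad g_{j_n}^{\theta_n}\to\Gamma_\tau\ \text{ in }\B .
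\end{equation}
Fix $r$ and let $j=j_n-r$. By Assumption \ref{h:spec}, $2^ja_n\psi(\vartheta_n)\cq^{j-1}q\to\tau\lambda^{-r}\varphi$ in $\B$. So \eqref{eq:linear} gives $\limsup_n[g_{j_n-r}-\tau\lambda^{-r}\varphi]\le C\lambda^{-2r}$, with $C$ independent of $r$. By Lemma \ref{l:lin},
\[
\limsup_n\big[g_{j_n}-\Phi^r(\tau\lambda^{-r}\varphi)\big]\le C\lambda^{-r}.
\]
Letting $r\to\infty$ proves \eqref{eq:curve}. We conclude by taking $j_n=n-k$ and applying Lemma \ref{l:crit}. \qed

\subsection{Proof of Theorem \ref{t:super}}\label{sec:mono}
Write $F\preceq F'$ if $F'-F$ is nondecreasing. This is a closed order on $\B$. The norm $[\cdot]$ is additive on nondecreasing functions, and $\pm F\preceq F'$ (for both signs) implies $[F]\le[F']$. Set $f=f_0+f_1$.

\begin{lem}\label{l:order}
For a monotone NBAR and bounded $F,g,g'$, the following hold.
\begin{enumerate}
\item[(a)] If $F\succeq0$, then $0\preceq\cq_gF\preceq e^{2[g-g']}\cq_{g'}F$.
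\item[(b)] If $F\succeq0$ is nonconstant, then $\cq_gF\succeq cf$ for some $c=c(F,g)>0$.
\item[(c)] $\pm\cq_gF\preceq Ce^{[g]}[F]\,f$.
\item[(d)] $[\Phi g]\le\frac12[g]+C$.
\end{enumerate}
\end{lem}

\begin{proof}
Since $V$ is convex and $e^{-V}$ is integrable, $V(z)\ge c|z|-C$. Since $V''$ is bounded, $V'^2\le C(V-\min V)$. Hence $\kappa_r:=\int e^{r|V'|}p<\infty$ for all $r$, and $p',p''$ decay exponentially. This justifies the differentiations below.

Let $J$ be a compact interval containing the ranges of $f_0$ and $f_1$. For $m\in J$, let $\pi_{m,g}$ be the probability measure with density proportional to $e^{g(z)}p(z-m)$. Then $\pi_{m,g}\le e^{[g-g']}\pi_{m,g'}$. We have $\cq_gF=\frac12(H\circ f_0+H\circ f_1)$ with $H(m)=\langle\pi_{m,g},F\rangle$. The derivative of $H$ is a covariance:
\[
H'(m)=\frac12\iint\big(F(z)-F(z')\big)\big(V'(z-m)-V'(z'-m)\big)\,\pi_{m,g}(dz)\,\pi_{m,g}(dz').
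\]
For $F\succeq0$ the integrand is nonnegative, which gives (a). If $F$ is also nonconstant, the integrand is positive when $z$ and $-z'$ are large. So the continuous function $H'$ is positive on $J$, which gives (b). The bound $|H'|\le[F]e^{[g]}\int|V'|p$ gives (c).

Finally, $\Phi g=U\circ f_0+U\circ f_1$ with $U(m)=\log\int e^{g(z)}p(z-m)\,dz$, and $U'(m)=\langle\pi_{m,g},V'(\cdot-m)\rangle$. Jensen's inequality gives $e^{r|U'(m)|}\le e^{[g]}\kappa_r$. So $[\Phi g]\le2|J|([g]+\log\kappa_r)/r$, and we take $r=4|J|$.
\end{proof}

\begin{lem}\label{l:KR}
A monotone NBAR satisfies Assumption \ref{h:den} at every $x$. There are $\alpha\in(0,1)$, a nonconstant $\varphi\succeq0$ and a continuous function $c\not\equiv0$ such that the bound of Assumption \ref{h:erg} and the convergence of Assumption \ref{h:spec} hold. For Gaussian noise, $c$ is real analytic.
\end{lem}

\begin{proof}
Since $\inf_{m\in J}p(z-m)>0$ for all $z$, the kernel $\cq$ satisfies Doeblin's condition. It has an invariant law $\mu$ and is a strict contraction of $\B$. Assumption \ref{h:den} holds because $p$ is positive, bounded and Lipschitz.

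Let $\mathbf E$ be the space of $F\in\B$ such that $\pm F\preceq Cf$ for some $C$, normed by the least such $C$. It is a Banach space, continuously embedded in $\B$. For $g=0$, the function $H$ above satisfies $|H'|+|H''|\le C[F]$, and $\|\cq F\|_{\mathbf E}\le\sup_J|H'|$. By the Arzel\`a--Ascoli theorem, $\cq:\B\to\mathbf E$ is compact. By Lemma \ref{l:order}(b), $\cq$ maps the nonzero elements of the cone $\{F\in\mathbf E:F\succeq0\}$ into its interior.

Proposition \ref{p:KR} therefore gives $\alpha>0$, a nonconstant $\varphi\succeq0$ and a continuous linear form $\ell\neq0$ such that $\alpha^{-n}\cq^n\to\ell(\cdot)\varphi$ in operator norm on $\mathbf E$. Composing with $\cq:\B\to\mathbf E$ gives the same on $\B$. Necessarily $\alpha<1$. We choose the representative of $\varphi$ with $\langle\mu,\varphi\rangle=0$. Since $\|F-\langle\mu,F\rangle\|_\infty\le[F]$, both claims follow, with $c(x)=\alpha^{-1}\ell(\cq(\cdot,x))$. We have $c\not\equiv0$ because $\int c(x)F(x)\,dx=\ell(F)$. The map $x\mapsto\cq(\cdot,x)\in\B$ is continuous, and it is analytic for Gaussian noise.
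\end{proof}

The reflection $X\mapsto-X$ preserves the class of models and exchanges the two signs. So we treat only the sign $+$.

\subsubsection*{Proof of (i)}
If $u=g'-g\succeq0$, then \eqref{eq:int} and Lemma \ref{l:order}(a) give
\begin{equation}\label{eq:mono}
\Phi g'-\Phi g\succeq2e^{-2[u]}\cq_{g'}u\succeq0 .
\end{equation}
So $\Phi$ preserves the order, and $t\mapsto\Gamma_t$ is nondecreasing for $\preceq$. For $0\le s\le t$, it follows that $[\Gamma_t-\Gamma_s]=[\Gamma_t]-[\Gamma_s]$. The function $t\mapsto[\Gamma_t]$ is nondecreasing on $[0,\infty)$, positive for $t>0$, and bounded by Lemma \ref{l:order}(d). Hence $\Gamma_t$ converges in $\B$ to a nonzero fixed point $\Gamma_\infty$. Write $\cq_+=\cq_{\Gamma_\infty}$.

Let $u_t=\Gamma_\infty-\Gamma_t$. By \eqref{eq:mono},
\begin{equation}\label{eq:CW}
u_t\succeq u_{\lambda t}\succeq2e^{-2[u_t]}\cq_+u_t .
\end{equation}
For small $t$, $u_t$ is nonconstant. By \eqref{eq:CW}, Lemma \ref{l:order}(b) and induction, for every $t>0$ there is $c_t>0$ with $u_t\succeq c_tf$. Lemma \ref{l:order}(c) then gives $\pm\cq_+F\preceq C_t[F]u_t$ for all bounded $F$. Since $\cq_+$ preserves the order, \eqref{eq:CW} yields
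\[
\pm\cq_+^{j+1}F\preceq C_t[F]\,\big(e^{2[u_t]}/2\big)^j\,u_t\qquad(j\ge0).
\]
As $[u_t]\to0$ when $t\to\infty$, for every $\rho>1/2$ there is $C_\rho$ such that
\begin{equation}\label{eq:half}
[\cq_+^jF]\le C_\rho\,\rho^j[F].
\end{equation}
This gives the existence of $\mu_+$ and the claimed ergodic rate.

Both $\varphi$ and $e^{\Gamma_\infty}$ are nondecreasing and nonconstant, so their covariance under each $\pi_{m,0}$ is positive. Thus $\cq_+\varphi>\cq\varphi=\alpha\varphi$ everywhere. Integrating against $\mu_+$ gives $\langle\mu_+,\varphi\rangle>0$.

\subsubsection*{Proof of (ii)}
Let $t_n\to+\infty$, let $\theta_n\sim\vartheta_n$, and write $g_j=g_j^{\theta_n}$. Then $n-m_n\to\infty$, and $t_n\lambda^{m_n-n}$ stays in a compact subset of $(0,\infty)$ for large $n$. By Lemma \ref{l:crit}, it suffices to prove that
\begin{equation}\label{eq:goal}
\bar D_n(\theta_n)\to0,\qquad\text{and}\qquad g_{j_n}\to\Gamma_\infty\ \text{ whenever }j_n-m_n\to\infty .
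\end{equation}
By passing to subsequences, we may assume that $t_n\lambda^{m_n-n}\to\tau>0$. Then $g_{m_n}\to\Gamma_\tau$ by \eqref{eq:curve}.

We first trap the orbit between the curve $\Gamma$ and its endpoint. By \eqref{eq:int} and Lemma \ref{l:order}(c),
\[
\pm(g_{m_n+1}-\Gamma_{\lambda\tau})\preceq o(1)f,\qquad\text{and}\qquad\Gamma_s=\Phi\Gamma_{s/\lambda}\preceq Csf\quad\text{for }0<s\le1 .
\]
On the other hand, $u_{\lambda\tau}\succeq cf$. Also $\Gamma_{\lambda\tau}\succeq cf$, by \eqref{eq:mono} and Lemma \ref{l:order}(b). So there is $s>0$ such that $\Gamma_s\preceq g_{m_n+1}\preceq\Gamma_\infty$ for all large $n$. Applying $\Phi^i$, we get
\begin{equation}\label{eq:trap}
[g_{m_n+1+i}-\Gamma_\infty]\le[u_{s\lambda^i}]\qquad\text{for all }i\ge0 .
\end{equation}
The right side does not depend on $n$ and tends to $0$ as $i\to\infty$. This proves the second part of \eqref{eq:goal}.

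Now fix $\rho\in(1/2,1/\sqrt2)$. By \eqref{eq:half}, there is $r$ such that $\cq_+^r$ has norm at most $\rho^r/2$ on $\B$. Every $\cq_g$ has norm at most $1$. By \eqref{eq:lip} and \eqref{eq:trap}, there is $i_0$, independent of $n$, such that $\cq_{g_{j+r-1}}\cdots\cq_{g_j}$ has norm at most $\rho^r$ for all $j\ge m_n+i_0$. With \eqref{eq:early}, this gives $[\dot g_{m_n+i}]\le C(2\rho)^i\lambda^{m_n}a_n$ for all $i\ge0$. Therefore
\[
\bar D_n(\theta_n)\le C\eta_n+Ca_n(2\alpha^2)^{m_n}\sum_{i\ge0}(2\rho^2)^i\le C\eta_n\longrightarrow0 .
\]

\subsubsection*{Proof of (iii)}
Since $k=k_n<n$, by \eqref{eq:gen} we may work under $\tP_n^{\,\theta_n}$. Fix $r$. Given $\cf_{k-r}$, the variable $2^{-k}M_k(F)$ is an average of $2^{k-r}$ independent variables bounded by $\|F\|_\infty$. Their means are
\[
\cq_{g_{n-k+r-1}}\cdots\cq_{g_{n-k}}F(X_u),\qquad u\in\G_{k-r}.
\]
Note that $\ell_n=n-m_n+O(1)$. If $k_n-\ell_n\to-\infty$, the $r$ functions $g_j$ above tend to $\Gamma_\infty$, by \eqref{eq:goal}. If $k_n-\ell_n\to+\infty$, they tend to $0$ in $\B$, by \eqref{eq:early}. By \eqref{eq:lip}, the means are then uniformly within $o(1)$ of $\cq_+^rF(X_u)$, respectively $\cq^rF(X_u)$. We conclude by Chebyshev's inequality, letting $n\to\infty$ and then $r\to\infty$.

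\subsubsection*{Proof of (iv)}
Since $2\inf g\le\Phi g\le2\sup g$, the intervals $[2^{-j}\inf\Phi^jg,\,2^{-j}\sup\Phi^jg]$ are nested. By Lemma \ref{l:order}(d), they shrink to a point $\Lambda(g)$. The map $\Lambda$ is convex and $1$-Lipschitz for the uniform norm, with $\Lambda(g+c)=\Lambda(g)+c$ and $\Lambda(\Phi g)=2\Lambda(g)$. So $g\mapsto g-\Lambda(g)$ is continuous from $\B$ to the bounded functions, and $\cp(w_t\otimes w_t)=w_{\lambda t}$. Moreover,
\begin{equation}\label{eq:split}
L_n(\theta)-2^n\Lambda(\theta K_n)=\log\big\langle\nu,e^{g_n^\theta-\Lambda(g_n^\theta)}\big\rangle .
\end{equation}
For bounded $\theta$, the right side is bounded, by Lemma \ref{l:order}(d). Hence the convex function $2^n\Lambda(\theta K_n)$ has the expansion of Lemma \ref{l:laplace}, and the supremum defining $I_n$ is attained at some $\theta'_n\sim\vartheta_n$. By \eqref{eq:curve} or \eqref{eq:goal}, the right side of \eqref{eq:split} tends to $\log\langle\nu,w_t\rangle$, both along $\theta'_n$ and along the minimizers $\theta_n$ of Theorem \ref{t:gen}. The number $L_n(\theta_n)-\theta_ns_n+I_n$ lies between these two values, so it has the same limit. We conclude by \eqref{eq:gen}. \qed

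\subsection{Proof of Corollary \ref{c:screen}}
Let $0<\kappa<\min_\pm|\langle\mu_\pm,\varphi\rangle|$ and $B_k=\{2^{-k}|M_k(\varphi)|>\kappa\}$. The argument given for (iii), applied to the homogeneous kernels $\cp$ and $\cp_\pm$, shows that $\PP_\nu(B_k)\to0$ and $\PP_\nu^{(\pm\infty)}(B_k)\to1$. Take $B=B_k$ with $k$ large, and apply Theorem \ref{t:super}(ii) along the subsequences on which $t_n$ has constant sign. \qed

\section{Proof of Theorem \ref{t:gen}}\label{sec:gen}

We use only Section \ref{sec:prel} and the Appendix. We first locate the minimizer, and then prove a local limit theorem for the last generation given the previous ones.

\begin{lem}\label{l:laplace}
For each $R>0$, uniformly in $y$ and in $|\theta|\le R|\delta_n|$,
\[
g_n^\theta(y)=v_n\Big(\theta\bar\mu_n+\mu(x)\big(\psi(\theta)-\theta\big)+o(\delta_n^2)\Big).
\]
\end{lem}

\begin{proof}
At $\theta=0$ we have $g_1=0$ and $\langle\mu,\dot g_1\rangle=2a_n\bar\mu_n$. By Taylor's formula and Lemma \ref{l:first} with $i=2$, the number $2^{n-1}\langle\mu,g_1\rangle$ has the stated expansion.

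Let $m=m_n$. We have $2^{n-m}\inf g_m\le g_n\le2^{n-m}\sup g_m$. By \eqref{eq:quad} and the invariance of $\mu$, we also have $|\langle\mu,g_{j+1}\rangle-2\langle\mu,g_j\rangle|\le[g_j]^2$. Using \eqref{eq:early}, we get
\[
\big|g_n(y)-2^{n-1}\langle\mu,g_1\rangle\big|\le\sum_{j=1}^{m-1}2^{n-j}[g_j]^2+2^{n-m}[g_m]\le Cv_n\delta_n^2\eta_n+C2^{n-m}.
\]
If $m=n$, the last term is $O(1)=o(v_n\delta_n^2)$. Otherwise $\lambda^{m+1}a_n|\delta_n|>1$, so that $2^{n-m}\le2^{n-m}(\lambda^{m+1}a_n\delta_n)^2\le Cv_n\delta_n^2\eta_n$. We conclude by \eqref{eq:eta}.
\end{proof}

The function $L_n(\theta)=\log\langle\nu_n,e^{g_n^\theta}\rangle$ has the same expansion. Since it is convex, its derivative lies between difference quotients. Taking steps $\varepsilon|\delta_n|$ with $\varepsilon$ arbitrarily small, we obtain, uniformly in $|\theta|\le R|\delta_n|$,
\begin{equation}\label{eq:deriv}
L_n'(\theta)=v_n\Big(\bar\mu_n+\mu(x)\big(\psi'(\theta)-1\big)+o(|\delta_n|)\Big).
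\end{equation}
As $\psi''$ is bounded below on compact sets, $L_n'-s_n$ changes sign between $(1-\varepsilon)\vartheta_n$ and $(1+\varepsilon)\vartheta_n$, for every $\varepsilon>0$ and large $n$. The same argument, with one-sided derivatives, applies to any convex function with this expansion. In particular $S_n$ is not constant, so $L_n$ is strictly convex. Hence $\theta_n$ exists, is unique, and $\theta_n\sim\vartheta_n$.

Set $\bar q_n=2^{-(n-1)}M_{n-1}(q)$.

\begin{lem}\label{l:lln}
For every $\varepsilon>0$ there is $c>0$ such that, for large $n$ and uniformly for bounded $\theta$, we have $\tP_n^{\,\theta}(|\bar q_n-\mu(x)|>\varepsilon)\le\exp(-c2^n)$.
\end{lem}

\begin{proof}
Choose $r$ with $\|\cq^rq-\mu(x)\|_\infty\le\varepsilon/2$. Under $\PP_{\nu_n}$ and given $\cf_{n-1-r}$, the variable $\bar q_n$ is an average of $2^{n-1-r}$ independent bounded variables with means $\cq^rq(X_u)$. Hoeffding's inequality gives the bound under $\PP_{\nu_n}$. The density of $\tP_n^{\,\theta}$ on $\cf_{n-1}$ is at most $\exp(2^{n-1}[g_1])\le e^{Cv_n}$, and $v_n=o(2^n)$.
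\end{proof}

\subsubsection*{Proof of (i)}
Write $\tP$ and $\tE$ for the measure tilted at $\theta_n$ and its expectation. Set
\[
Z_n=\theta_n(S_n-s_n),\qquad U_n=\tE[S_n|\cf_{n-1}]-s_n,\qquad\chi_n(\zeta)=\tE\big[e^{i\zeta(S_n-s_n)}\,\big|\,\cf_{n-1}\big].
\]
Since $L_n'(\theta_n)=s_n$, the variable $U_n$ is centered. By hypothesis, $U_n/\sigma_n\to0$ in $L^2(\tP)$.

We have $\chi_n(\zeta)=\exp\big(M_{n-1}(g_1^{\theta_n+i\zeta}-g_1^{\theta_n})-i\zeta s_n\big)$. By Taylor's formula and Lemma \ref{l:first}, uniformly for bounded $\zeta$ and with a deterministic bound on the remainder,
\[
\chi_n(\zeta)=\exp\Big(i\zeta U_n+v_n\bar q_n\big(\psi(\theta_n+i\zeta)-\psi(\theta_n)-i\zeta\psi'(\theta_n)\big)+o(1)\,v_n\zeta^2\Big).
\]
This has two consequences. First, by Lemma \ref{l:lln}, $\chi_n(u/\sigma_n)\to e^{-u^2/2}$ in probability for each $u\in\R$. Second, the real part of the coefficient of $v_n\bar q_n$ is $-\int e^{\theta_nK}(1-\cos\zeta K)$. This is at most $-c\zeta^2$ for bounded $\zeta$. Indeed, $\zeta^{-2}\int(1-\cos\zeta K)$ extends continuously to $\zeta=0$, and it is everywhere positive because $K$ is continuous and nonconstant. Hence, for each $R$ and all large $n$,
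\begin{equation}\label{eq:dom}
|\chi_n(\zeta)|\le e^{-cv_n\zeta^2}\quad\text{for }|\zeta|\le R,\quad\text{on }\Omega_n=\{\bar q_n\ge\mu(x)/2\}.
\end{equation}

For a bounded function $F$ on $\R$, set $W_n(F)=\sqrt{2\pi}\,|\theta_n|\sigma_n\,\tE[F(Z_n)|\cf_{n-1}]$. Suppose that $F$ is continuous and integrable, and that $\widehat F(r)=\int F(z)e^{-irz}dz$ has compact support. Fourier inversion gives
\[
W_n(F)=\frac1{\sqrt{2\pi}}\int\widehat F\Big(\frac u{\theta_n\sigma_n}\Big)\chi_n\Big(\frac u{\sigma_n}\Big)\,du .
\]
Here $|\theta_n|\sigma_n\to\infty$, and $u/\sigma_n$ is bounded on the support of the integrand. By \eqref{eq:dom} and dominated convergence, $\tE[|W_n(F)-\int F|;\Omega_n]\to0$. The complement of $\Omega_n$ contributes at most $C\sqrt{v_n}\exp(-c2^n)$, by Lemma \ref{l:lln}. So $W_n(F)\to\int F$ in $L^1(\tP)$.

Since $W_n$ is monotone in $F$, Lemma \ref{l:band} extends this convergence to $F_0(z)=e^{-z}\mathbf 1_{\{z\ge0\}}$. That is, $W_n(F_0)\to1$ in $L^1(\tP)$. Finally, $\theta_n$ has the sign of $\delta_n$, so $A_n=\{Z_n\ge0\}$. For $B\in\cf_{n-1}$ we therefore have
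\[
\PP_{\nu_n}(B\cap A_n)=\frac{e^{L_n(\theta_n)-\theta_ns_n}}{\sqrt{2\pi}\,|\theta_n|\sigma_n}\,\tE\big[\mathbf 1_BW_n(F_0)\big].
\]
The last expectation is $\tP(B)+o(1)$, uniformly in $B$. This proves both parts of \eqref{eq:gen}.

\subsubsection*{Proof of (ii)}
We decompose the variance of $S_n$ under $\tP_n^{\,\theta}$ by conditioning on $\cf_{n-1}$. By Lemmas \ref{l:first} and \ref{l:lln}, uniformly for bounded $\theta$,
\begin{equation}\label{eq:var}
L_n''(\theta)=\tE_n^\theta[M_{n-1}(\ddot g_1)]+v_nD_n(\theta)=v_n\big(\mu(x)\psi''(\theta)+D_n(\theta)+o(1)\big).
\end{equation}
Integrate over $\Theta_n=[-2|\vartheta_n|,2|\vartheta_n|]$ and compare with \eqref{eq:deriv}. This gives $\int_{\Theta_n}D_n\le\varepsilon_n^2|\delta_n|$ for some positive $\varepsilon_n\to0$. The set $\Theta_n'=\{\theta\in\Theta_n:D_n(\theta)>\varepsilon_n\}$ thus has measure at most $\varepsilon_n|\delta_n|$. By \eqref{eq:var}, its image under $L_n'$ has measure at most $v_n|\delta_n|(C\varepsilon_n+\varepsilon_n^2)$. So
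\[
N_n=\big\{r\in[1/2,1]:\ v_n(\bar\mu_n+r\delta_n)\in L_n'(\Theta_n')\big\}
\]
has measure tending to $0$. If $r_n\in[1/2,1]\setminus N_n$, the sequence $(r_n\delta_n)$ is admissible, and for large $n$ its minimizer lies in $\Theta_n\setminus\Theta_n'$. There $D_n\le\varepsilon_n$. \qed

\section{Appendix}\label{sec:app}

We first give the estimates on $\Phi$. Let $g,g',F$ be bounded, and set $u=g'-g$. Differentiating along the segment from $g$ to $g'$ gives
\begin{equation}\label{eq:int}
\Phi g'-\Phi g=\int_0^12\cq_{g+su}u\,ds .
\end{equation}
The derivative of $\cq_{g+su}F(y)$ in $s$ is half the covariance of $F(z_0)+F(z_1)$ and $u(z_0)+u(z_1)$ under $\cp_{g+su}(y,\cdot)$. Hence
\begin{equation}\label{eq:lip}
\|\cq_{g'}F-\cq_gF\|_\infty\le\tfrac12[F][g'-g].
\end{equation}
Since $\Phi0=0$, these two relations give
\begin{equation}\label{eq:quad}
\|\Phi g-2\cq g\|_\infty\le\tfrac12[g]^2 .
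\end{equation}
The derivative of $\Phi^j$ at $g$ is $D\Phi^j(g)=2^j\cq_{\Phi^{j-1}g}\cdots\cq_g$.

\begin{lem}\label{l:lin}
For every $R$ there is $C_R$ such that, whenever $\lambda^j[g]\le R$ and $\lambda^j[g']\le R$,
\begin{gather*}
[D\Phi^j(g)F]\le C_R\lambda^j[F],\qquad[\Phi^jg-\Phi^jg']\le C_R\lambda^j[g-g'],\\
[\Phi^jg-2^j\cq^jg]\le C_R\lambda^{2j}[g]^2 .
\end{gather*}
\end{lem}

\begin{proof}
Set $|F|_*=\sup_{i\ge0}\alpha^{-i}[\cq^iF]$. Then $[F]\le|F|_*\le C_0[F]$ and $|\cq F|_*\le\alpha|F|_*$. By \eqref{eq:lip} and \eqref{eq:quad},
\[
|2\cq_gF|_*\le\lambda e^{2C_0[g]}|F|_*,\qquad|\Phi g|_*\le\lambda e^{2C_0[g]}|g|_* .
\]
Suppose first that $R\le R_0:=(\lambda-1)\log2/(4C_0^2)$. By induction on $i\le j$, we have $2C_0\sum_{l<i}[\Phi^lg]\le\log2$ and $[\Phi^ig]\le2C_0\lambda^i[g]$. This gives the first bound, with constant $2C_0$. For general $R$, choose $r$ with $\lambda^{-r}R\le R_0$. Apply the previous case to the first $(j-r)_+$ factors of $D\Phi^j(g)$, and use $[2\cq_gF]\le2[F]$ for the others.

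The second bound follows by integration along a segment. For the third, write
\[
\Phi^jg-(2\cq)^jg=\sum_{i<j}(2\cq)^{j-1-i}\big(\Phi^{i+1}g-2\cq\Phi^ig\big).
\]
By \eqref{eq:quad} and the second bound, the term of index $i$ has norm at most $C\lambda^{j-i}\lambda^{2i}[g]^2$. It remains to sum over $i$.
\end{proof}

We also used two known results. The first is a consequence of the strong Krein--Rutman theorem \cite[Theorem 19.3]{De}, by which the spectral radius below is an algebraically simple and strictly dominant eigenvalue.

\begin{prop}\label{p:KR}
Let $\mathbf E$ be a real Banach space with a closed convex pointed cone of nonempty interior. Let $Q$ be a compact operator mapping the nonzero elements of the cone into its interior. Then the spectral radius $\alpha$ of $Q$ is positive, and $\alpha^{-n}Q^n$ converges in operator norm to a projection onto a line spanned by an interior point of the cone.
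\end{prop}

The second can be found in \cite[Section 8.3]{MV}.

\begin{lem}\label{l:band}
For every $\varepsilon>0$ there are continuous integrable functions $F_\pm$ on $\R$, with compactly supported Fourier transforms, such that $F_-(z)\le e^{-z}\mathbf 1_{\{z\ge0\}}\le F_+(z)$ for all $z$ and $\int(F_+-F_-)\le\varepsilon$.
\end{lem}

\begin{thebibliography}{99}
\bibitem{AB} I. Ayuso Ventura and Q. Berger. Ising model on a Galton--Watson tree with a sparse random external field. arXiv:2310.09169, 2023.
\bibitem{BR} R. R. Bahadur and R. Ranga Rao. On deviations of the sample mean. \emph{Ann. Math. Statist.}, 31, 1960.
\bibitem{BP} S. V. Bitseki Penda. Moderate deviation principles for kernel estimator of invariant density in bifurcating Markov chains models. arXiv preprint, September 2021.
\bibitem{BD} S. V. Bitseki Penda and J.-F. Delmas. Central limit theorem for kernel estimator of invariant density in bifurcating Markov chains models. \emph{J. Theoret. Probab.}, 36, 2023.
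\bibitem{BDG} S. V. Bitseki Penda, H. Djellout and A. Guillin. Deviation inequalities, moderate deviations and some limit theorems for bifurcating Markov chains with application. \emph{Ann. Appl. Probab.}, 24, 2014.
\bibitem{BG} S. V. Bitseki Penda and G. Gackou. Moderate deviation principles for bifurcating Markov chains: case of functions dependent of one variable. \emph{ALEA}, 19, 2022.
\bibitem{BHO} S. V. Bitseki Penda, M. Hoffmann and A. Olivier. Adaptive estimation for bifurcating Markov chains. \emph{Bernoulli}, 23, 2017.
\bibitem{BO} S. V. Bitseki Penda and A. Olivier. Autoregressive functions estimation in nonlinear bifurcating autoregressive models. \emph{Stat. Inference Stoch. Process.}, 20, 2017.
\bibitem{CLRY} I.-H. Chen, I. Lee, K. Ramanan and S. Yasodharan. Gibbs conditioning, atypical consensus and splitting Gibbs measures on random regular graphs. arXiv:2603.01322, 2026.
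\bibitem{CS} R. Cowan and R. Staudte. The bifurcating autoregression model in cell lineage studies. \emph{Biometrics}, 42, 1986.
\bibitem{Cs} I. Csisz\'ar. Sanov property, generalized $I$-projection and a conditional limit theorem. \emph{Ann. Probab.}, 12, 1984.
\bibitem{CCC} I. Csisz\'ar, T. M. Cover and B.-S. Choi. Conditional limit theorems under Markov conditioning. \emph{IEEE Trans. Inform. Theory}, 33, 1987.
\bibitem{DH} E. N. Dancer and P. Hess. Stability of fixed points for order-preserving discrete-time dynamical systems. \emph{J. Reine Angew. Math.}, 419, 1991.
\bibitem{De} K. Deimling. \emph{Nonlinear Functional Analysis}. Springer, 1985.
\bibitem{Gu} J. Guyon. Limit theorems for bifurcating Markov chains. Application to the detection of cellular aging. \emph{Ann. Appl. Probab.}, 17, 2007.
\bibitem{Jo} C. Joutard. Sharp large deviations in nonparametric estimation. \emph{J. Nonparametr. Stat.}, 18, 2006.
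\bibitem{Ly} R. Lyons. The Ising model and percolation on trees and tree-like graphs. \emph{Comm. Math. Phys.}, 125, 1989.
\bibitem{MV} H. L. Montgomery and R. C. Vaughan. \emph{Multiplicative Number Theory I. Classical Theory}. Cambridge University Press, 2007.
\bibitem{Za} S. Zachary. Countable state space Markov random fields and Markov chains on trees. \emph{Ann. Probab.}, 11, 1983.
\end{thebibliography}

\end{document}
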